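# Sharp complexity exponents of monotone projection algorithms in finite-dimensional Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a smooth, strictly convex Banach space of finite dimension $d\ge2$. We count the steps at which a monotone projection algorithm, run with an arbitrary family of cuts, cuts off its current iterate to depth at least $\varepsilon$. If the anchor and some solution lie in the unit ball, this number is $O(\varepsilon^{-d/2}\log^2(1/\varepsilon))$, with a constant independent of the norm. Some norms attain the exponent $d/2$, and no norm has a smaller exponent than the Euclidean one. For spaces with modulus of convexity of power type $q$, we find the largest possible exponent exactly, provided that $q$ is an integer or $d\le q+2$. Two quasi-$\phi$-nonexpansive mappings suffice for the lower bounds. For equilibrium problems treated by metric resolvents, the same exponents govern the usual residual stopping rule.

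**Keywords:** Monotone projection algorithm, equilibrium problem, generalized projection, modulus of convexity, iteration complexity.

**2020 MSC:** 47J25, 46B20, 52A21, 90C60.

## 1. Introduction and Preliminaries

Let $E$ be a real reflexive, smooth and strictly convex Banach space with duality mapping $J$, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For a nonempty closed convex set $C$, the generalized projection $\Pi_Cy$ minimizes $\phi(\cdot,y)$ over $C$. We use two facts from Alber [1]:
$$\phi(z,y)=\phi(z,x)+\phi(x,y)+2\langle z-x,Jx-Jy\rangle, \tag{1.1}$$
$$\langle z-\Pi_Cy,\ J\Pi_Cy-Jy\rangle\ge0\qquad(z\in C). \tag{1.2}$$

The equilibrium problem for $G:C\times C\to\mathbb R$ asks for $x\in C$ with $G(x,\cdot)\ge0$. As in Blum and Oettli [2], $G$ is monotone, zero on the diagonal, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. A mapping $T:C\to C$ with fixed points is *quasi-$\phi$-nonexpansive* if $\phi(p,Tx)\le\phi(p,x)$ for all $x\in C$ and all fixed points $p$. It is *asymptotically quasi-$\phi$-nonexpansive in the intermediate sense* if instead $\phi(p,T^nx)\le\phi(p,x)+\xi_n$, where $0\le\xi_n\to0$.

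A monotone, or shrinking, projection algorithm seeks a common solution of such problems, indexed by an arbitrary set $\Lambda$, by the rule
$$x_1\in C_1=C,\qquad C_{n+1}=C_n\cap\bigcap_{i\in\Lambda}K_{n,i},\qquad x_{n+1}=\Pi_{C_{n+1}}x_1 . \tag{1.3}$$
The method is due to Takahashi, Takeuchi and Kubota [13]; see [14] for a Banach space version. We consider two kinds of cuts $K_{n,i}$. Both contain every common solution.

**(A)** Zhang and Cho [15] take $K_{n,i}=\{z:\phi(z,u_{n,i})\le\phi(z,x_n)+\xi_{n,i}\}$. Here $u_{n,i}\in C$ solves
$$r_{n,i}G_i(u,y)+\langle y-u,Ju-JT_i^nx_n\rangle\ge0\qquad(y\in C),$$
with $r_{n,i}>0$. For quasi-$\phi$-nonexpansive mappings one uses $T_ix_n$ and $\xi_{n,i}=0$. In [15] this subproblem is posed on $C_n$. Our upper bounds cover both versions, and our examples use $C$.

**(B)** The metric variant for equilibrium problems (compare [9, 10, 12]) takes $K_{n,i}=\{z:\langle z-u_{n,i},J(x_n-u_{n,i})\rangle\le0\}$. Here $u_{n,i}\in C$ solves
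$$r_{n,i}G_i(u,y)+\langle y-u,J(u-x_n)\rangle\ge0\qquad(y\in C).$$

The convergence theorem in [15] assumes only Kadec–Klee properties, which hold in every finite-dimensional space. It gives no estimate of the number of steps. We ask how many steps are needed in that generality, and how much uniform convexity helps.

We measure a step by its *depth* $\delta_n=\operatorname{dist}(x_n,C_{n+1})$. Testing the cuts at the point of $C_{n+1}$ nearest to $x_n$ gives
$$\phi(x_n,u_{n,i})\le2\delta_n\|Jx_n-Ju_{n,i}\|+\xi_{n,i}\ \text{ in (A)},\qquad \|x_n-u_{n,i}\|\le\delta_n\ \text{ in (B)}. \tag{1.4}$$

Consider all decreasing sequences of closed convex sets $C_n$ whose intersection meets the unit ball, and all $x_1\in C_1$ with $\|x_1\|\le1$, and let $x_n=\Pi_{C_n}x_1$. Taking the supremum over these data, define
$$\mathcal N_E(\varepsilon)=\sup\#\{n:\delta_n\ge\varepsilon\},\qquad \alpha(E)=\limsup_{\varepsilon\to0}\frac{\log\mathcal N_E(\varepsilon)}{\log(1/\varepsilon)} .$$

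For $q\ge2$, call $E$ *$q$-convex* if $1-\langle x,Jy\rangle\ge c\|x-y\|^q$ on the unit sphere for some $c>0$. This is equivalent to having modulus of convexity of power type $q$. Write $\hat x=x/\|x\|$. The identity $\phi(x,y)=(\|x\|-\|y\|)^2+2\|x\|\|y\|(1-\langle\hat x,J\hat y\rangle)$ then gives
$$\phi(x,y)\ge c'\|x-y\|^q\qquad(\|x\|,\|y\|\le3). \tag{1.5}$$
The familiar telescoping argument, used also for level methods [7], now yields $\mathcal N_E(\varepsilon)=O(\varepsilon^{-q})$. This bound ignores the dimension, and it is unavailable without a modulus of power type.

Call a pair $(d,q)$ with $d\ge2$ *admissible* if $d\le q+2$ or $q$ is an integer. For such pairs define
$$\alpha_q(d)=\min\Big\{\frac d2,\ \frac{q(d-1)}{q+d-2}\Big\}\quad(d\le q+2),\qquad \alpha_q(d+q)=\frac{q+\alpha_q(d)}2\quad(q\in\mathbb N). \tag{1.6}$$
The two formulas agree in dimension $q+2$. We prove that
$$\alpha_2(d)\le\alpha(E)\le d/2$$
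for every $d$-dimensional $E$, and that both ends occur. For admissible $(d,q)$, we prove that the maximum of $\alpha(E)$ over $q$-convex spaces is $\alpha_q(d)$. Thus power type $q$ does not improve the worst case when $d\le q$. For integer $q$, every $q$ further dimensions halve the gap to the dimension-free exponent $q$.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $q=2$ | 1 | 4/3 | 3/2 | 5/3 | 7/4 | 11/6 | 15/8 |
| $q=3$ | 1 | 3/2 | 9/5 | 2 | 9/4 | 12/5 | 5/2 |
| $q=4$ | 1 | 3/2 | 2 | 16/7 | 5/2 | 11/4 | 3 |
| all norms | 1 | 3/2 | 2 | 5/2 | 3 | 7/2 | 4 |

**Remark 1.1.** A factor $\varepsilon^{-1/2}$ per dimension is classical in polyhedral approximation [3, 5], and Lemma 1.3 adapts that idea. Separated caps are also behind Nemirovski's lower bound for Kelley's method [8]. Metric projection of the *previous iterate* onto nested convex sets produces self-contracted sequences, which have finite length when bounded [4, 11]. The exponents above show that a fixed anchor behaves differently.

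Below, $|\cdot|$ denotes the Euclidean norm or Lebesgue measure. Constants implicit in $\lesssim$ never depend on $L$ or $\varepsilon$. For a convex function $f$ differentiable at $y'$, put $D_f(y,y')=f(y)-f(y')-\langle y-y',\nabla f(y')\rangle$.

**Lemma 1.2** (John; Alexandrov; see [6]). *For each convex body $\Omega\subset\mathbb R^k$ there are a point $o$ and a centred ellipsoid $\mathcal E$ with $o+\mathcal E\subset\Omega\subset o+k\mathcal E$. A finite convex function on $\mathbb R^k$ has a second-order Taylor expansion almost everywhere.*

We shall reduce the problem to one about affine functions of $k=d-2$ variables. For $L\ge2$, a *$(k,L)$-array* is a finite sequence $\ell_n(w)=\langle y_n,w\rangle+c_n$ on $\mathbb R^k$ with $|y_n|,|c_n|\le L$, together with points $|w_n|\le1$ such that
$$\ell_n(w_n)\ge\ell_m(w_n)+1\qquad(m<n). \tag{1.7}$$
Let $V_q(y)$ be the maximum of $\sum_i|y_{n_{i+1}}-y_{n_i}|^q$ over all subsequences. Denote by $M_k(L)$ the largest length of a $(k,L)$-array, and by $M_{k,q}(L)$ the largest length subject to $V_q(y)\le L^q$.

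Subsequences of arrays are arrays. By rescaling, a constant-factor change in any of the bounds, or in the gain $1$ in (1.7), only changes $L$ by a constant factor. We use this without further comment.

**Lemma 1.3.** $M_k(L)\lesssim L^{1+k/2}$.

*Proof.* Clearly $M_0(L)\le2L+1$. For $k\ge1$, write $w_n=(\tau_n,w_n')$ and let $b_n$ be the first coordinate of $y_n$. Put $\ell_n^\tau(w')=\ell_n(\tau,w')-b_n^2/(2L)$. If $\tau=\tau_n+b_n/L+s$ with $|s|\le L^{-1/2}$, then for $m<n$,
$$\ell_n^\tau(w_n')-\ell_m^\tau(w_n')\ge1+s(b_n-b_m)+\frac{(b_n-b_m)^2}{2L}\ge\frac12 .$$
These intervals of $\tau$ lie in $[-3,3]$, so one value of $\tau$ serves at least a fraction $1/(3\sqrt L)$ of the indices. Hence $M_k(L)\lesssim\sqrt L\,M_{k-1}(\kappa L)$ for a constant $\kappa$. □

The next lemma is the main estimate. It uses the variation bound to remove up to $q$ variables at once.

**Lemma 1.4.** *Let $j$ be an integer with $1\le j\le\min\{k,q\}$. For some constant $\kappa$,*
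$$M_{k,q}(L)\lesssim\big(L^jM_{k-j,q}(\kappa L)\big)^{q/(q+j)}\log^4L .$$

*Proof.* Put $B=M_{k-j,q}(\kappa L)$ with $\kappa$ large. Take an array with $V_q(y)\le L^q$. After rescaling, we may assume that the gain in (1.7) is $4(k+1)$ and that $L\ge4(k+1)$. Define
$$H_0(w)=3L|w|-6L,\quad H_n=\max\{H_{n-1},\ell_n\},\quad g_n=\ell_n-H_{n-1},\quad\Omega_n=\{g_n\ge0\}.$$
The function $g_n$ is concave and $4L$-Lipschitz, and $g_n(w_n)\ge4(k+1)$. So $\Omega_n$ contains a ball of radius $1/L$. It is contained in $\{|w|\le4\}$. Choose $o_n,\mathcal E_n$ for $\Omega_n$ by Lemma 1.2. Concavity gives $g_n(o_n)\ge4$, and hence
$$g_n\ge2\quad\text{on }o_n+\tfrac12\mathcal E_n. \tag{1.8}$$

*Step 1: selecting indices of one type.* Cover the orthogonal group by finitely many small sets. After a rotation, a fixed proportion of the $\mathcal E_n$ have principal axes, in decreasing order of length, close to the coordinate axes. We make them so close that, for each $i$, projection onto the first $i$ coordinates shrinks vectors in the span of the first $i$ axes by a factor of at most $2$. Consider only these indices.

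Let $\pi$ be the projection onto the first $j-1$ coordinates. For $j=1$, its range is a point of measure $1$. A *slice* is a set $\pi^{-1}(\tau)$. For $\sigma\in\mathbb R^j$, let $F_\sigma$ be the flat on which the first $j$ coordinates equal $\sigma$. Let $\theta_n$ be the $j$-th semiaxis of $\mathcal E_n$, and put $v_n=|\pi\mathcal E_n|$ and $P_n=\pi(o_n+\frac12\mathcal E_n)$. Then:

- (a) $\pi\mathcal E_n$ contains the centred ball of radius $\theta_n/2$, so $v_n\gtrsim\theta_n^{j-1}$.
- (b) Every slice of $\Omega_n$ has diameter $\lesssim\theta_n$.
- (c) For $\tau\in P_n$, the slice of $\Omega_n$ has width $\gtrsim\theta_n$ in the $j$-th coordinate.
- (d) The $\sigma$ for which $F_\sigma$ meets $o_n+\frac12\mathcal E_n$ have measure $\gtrsim v_n\theta_n$.

Statements (a), (c) and (d) hold because the projection of $\mathcal E_n$ onto the first $j$ coordinates contains the centred ball of radius $\theta_n/2$. For (b), split a vector of $2k\mathcal E_n\cap\ker\pi$ into its component along the first $j-1$ axes and a remainder. The remainder has length at most $2k\theta_n$, and the first component is at most twice as long as the remainder.

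For $\tau\in P_n$, let $\Omega'$ be the part of the slice where $g_n\ge1$, and put
$$a_n(\tau)=\inf\Big\{\frac{1-g_n(w)}{\operatorname{dist}(w,\Omega')}:\ \pi w=\tau,\ w\notin\Omega'\Big\}\le4L .$$
Suppose that $g\ge g_n$ is concave on the slice and equals $g_n$ outside $\Omega'$. Concavity along rays from a maximum point of $g$ gives
$$a_n(\tau)\ge\frac{\max g-1}{\operatorname{diam}\Omega'}. \tag{1.9}$$
Taking $g=g_n$, we get $a_n(\tau)\gtrsim1/\theta_n$. The function $a_n$ is semialgebraic, hence measurable.

Each of $\theta_n$, $v_n$, $a_n(\tau)$ has $O(\log L)$ possible dyadic sizes. We can therefore *mark* a proportion $\gtrsim\log^{-3}L$ of all indices and find $\theta,v,\rho$ such that every marked $n$ satisfies $\theta\le\theta_n<2\theta$, $v\le v_n<2v$ and
$$|A_n|\gtrsim v/\log L,\qquad\text{where } A_n=\{\tau\in P_n:2\rho<a_n(\tau)\le4\rho\}.$$
Note that $1/\theta\lesssim\rho\lesssim L$. Let $N$ be the number of marked indices. By (1.8), each $F_\sigma$ meets at most $B$ of the sets $o_n+\frac12\mathcal E_n$. Integrating over $\sigma$ and using (d) and (a), we obtain
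$$N\theta^j\lesssim Nv\theta\lesssim B. \tag{1.10}$$

Split all the indices greedily into intervals, in each of which every slope $y_n$ is within $\rho$ of the first slope. The number $P$ of intervals satisfies
$$P\le1+V_q(y)/\rho^q\lesssim(L/\rho)^q. \tag{1.11}$$
In Steps 2–4, fix one interval $I=(n_0,n_1]$, containing $N_I$ marked indices. Subtract the linear part of $\ell_{n_0+1}$ from all the $\ell_n$ and $H_n$. This preserves their differences and gives $|y_n|\le\rho$ on $I$. Put
$$m_n(\tau)=\min_{\pi w=\tau}H_n(w).$$
These functions are finite and convex, and they increase with $n$.

*Step 2: a slice is used only $O(\rho\theta)$ times.* Let $n\in I$ be marked and let $\tau\in A_n$. Work on the slice, and write $a=a_n(\tau)$, $b=\min_{\Omega'}\ell_n$ and $s=\operatorname{dist}(w,\Omega')$. Then $m_{n-1}(\tau)\le b-1$. Moreover,
$$H_n(w)\ge b-\rho s,\qquad H_n(w)\ge\ell_n(w)-1+as\ge b-1+\rho s .$$
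Averaging gives $m_n(\tau)\ge b-\frac12$. With (b) and $\rho\theta\gtrsim1$, this yields
$$m_n(\tau)\ge m_{n-1}(\tau)+\tfrac12,\qquad \ell_n\le m_n(\tau)+O(\rho\theta)\ \text{ on }\Omega_n\cap\pi^{-1}(\tau). \tag{1.12}$$

If $n_0<l<n$, then $\ell_l\le\ell_n-1$ on $\Omega'$. Outside $\Omega'$ we therefore have $\ell_l\le\ell_n-1+2\rho s<H_{n-1}$, so $H_{n-1}=H_{n_0}$ there. It follows that $H_n=\max\{H_{n_0},\ell_n\}$ on the whole slice. Applying (1.9) to $g=\ell_n-H_{n_0}$ gives $\max g\lesssim\rho\theta$, and hence $m_n(\tau)-m_{n_0}(\tau)\lesssim\rho\theta$. In view of (1.12),
$$\text{each }\tau\text{ belongs to }O(\rho\theta)\text{ of the sets }A_n\text{ with }n\in I\text{ marked.} \tag{1.13}$$

*Step 3: few steps are followed by a small rise.* Let $\Delta\ge1$. Call a marked $n\in I$ *bad* if $m_{n_1}(\tau_n)<m_n(\tau_n)+\Delta$ for some $\tau_n\in A_n$. We claim that
$$\#\{\text{bad indices}\}\lesssim\rho^{j-1}v\Delta. \tag{1.14}$$

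Choose $s_n\in\partial m_n(\tau_n)$ and a point $w\in o_n+\frac12\mathcal E_n$ with $\pi w=\tau_n$. If $|\tau-\tau_n|\le\theta/4$, the slice over $\tau$ contains a point of $\Omega_n$ within $\theta/2$ of $w$. Since $H_n=\ell_n$ on $\Omega_n$, (1.12) gives $m_n(\tau)\le m_n(\tau_n)+O(\rho\theta)$. Thus $|s_n|\lesssim\rho$.

Let $t(\tau)$ be the gauge of $\tau-\tau_n$ with respect to $(k+1)\pi\mathcal E_n$, and let $\bar m(\tau)=m_n(\tau_n)+\langle s_n,\tau-\tau_n\rangle$. Where $t\ge1$ the slice misses $\Omega_n$, so $m_{n-1}=m_n\ge\bar m$ there. At $\tau_n$ we have $m_{n-1}\le\bar m-\frac12$. Convexity of $m_{n-1}$ now gives $m_n\ge\bar m+\frac12(t-1)_+$ everywhere.

Put $Z_n=s_n+\frac1{4(k+1)}(\pi\mathcal E_n)^\circ$, where $^\circ$ denotes the polar, and $\mu_n(s)=\inf_\tau(m_n(\tau)-\langle s,\tau\rangle)$. For $s\in Z_n$ we have $|\langle s-s_n,\tau-\tau_n\rangle|\le t/4$, and therefore
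$$\mu_n(s)\ge m_n(\tau_n)-\langle s,\tau_n\rangle-\tfrac14\ge\mu_{n-1}(s)+\tfrac14 .$$
Suppose that $s$ lies in $Z_n$ and in the corresponding sets of $h$ later bad indices. Then $\mu_{n_1}(s)\ge\mu_n(s)+h/4$, so $m_{n_1}(\tau_n)\ge m_n(\tau_n)+(h-1)/4$. Hence $h<4\Delta+1$.

The sets $Z_n$ thus overlap $O(\Delta)$ times. Each has measure $\gtrsim1/v$. By (a), each lies in the centred ball of radius $O(\rho+1/\theta)=O(\rho)$. This proves (1.14).

*Step 4: many steps force a large rise.* Define
$$R_I(\sigma)=\Big\lfloor\max_{F_\sigma}(H_{n_1}-H_{n_0})\Big\rfloor .$$
This is $O(L)$, and it vanishes for $|\sigma|>4$. We claim that
$$N_I\lesssim\rho^jv\theta+\Big(\rho^j\log L\int R_I\Big)^{1/2}. \tag{1.15}$$

Take $\Delta=cN_I/(\rho^{j-1}v)$ with $c$ a small constant. We may assume that $N_I$ exceeds a large multiple of $\rho^jv\theta$. Then $\Delta$ exceeds both $2$ and a large multiple of $\rho\theta$. By (1.14), at least half of the marked indices in $I$ are not bad. By (1.13), the union $U$ of their sets $A_n$ satisfies $|U|\gtrsim N_Iv/(\rho\theta\log L)$.

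For such an $n$ and $\tau\in A_n$, (1.12) shows that on $\Omega_n\cap\pi^{-1}(\tau)$,
$$H_{n_0}\le\ell_n\le m_n(\tau)+\Delta/2,\qquad H_{n_1}\ge m_n(\tau)+\Delta .$$
By (c), $\int R_I\gtrsim\Delta\theta|U|\gtrsim N_I^2/(\rho^j\log L)$. This proves (1.15).

*Step 5: summation.* Return to the original functions and fix $\sigma$. For each $I$ with $R=R_I(\sigma)\ge1$, choose a point of $F_\sigma$ attaining the maximum, and an $n\in I$ with $\ell_n=H_{n_1}$ at that point. List the functions $\ell_n-R+1,\dots,\ell_n-1,\ell_n$, and join these lists in the order of the intervals.

At its chosen point, each listed function exceeds all earlier ones by at least $1$. Its coefficients are $O(L)$, and repeating slopes does not increase $V_q$. Hence $\sum_IR_I(\sigma)\le B$.

Summing (1.15) and using the Cauchy–Schwarz inequality gives $N\lesssim P\rho^jv\theta+(P\rho^jB\log L)^{1/2}$. Now use (1.10), (1.11), $1/\rho\lesssim\theta$ and $j\le q$:
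$$N^2\lesssim P\rho^jB\log L\lesssim L^q\theta^{q-j}B\log L\lesssim L^q(B/N)^{(q-j)/j}B\log L .$$
Thus $N\lesssim(L^jB)^{q/(q+j)}\log L$. The whole array has length $\lesssim N\log^3L$. □

The matching construction also controls the variation of the constant terms.

**Lemma 1.5.** *Let $(k+2,q)$ be admissible and $\eta>0$. For all large $L$ there is a $(k,L)$-array of length at least $L^{\alpha_q(k+2)-\eta}$ whose coefficient vectors $Y_n=(y_n,c_n)$ satisfy $V_q(Y)\le L^q$.*

*Proof.* Constants and powers of $\log L$ in the bounds are harmless, since they can be absorbed by rescaling $L$ and adjusting $\eta$.

First let $k\le q$. Fix a large even integer $Q$, and let $R=Q^h$ be its largest power satisfying $R^2\le L$ and $R^{q+k}\le L^{q-1}$. Order lexicographically the integer strings
$$(\zeta_h;\ \zeta_{h-1},\beta_{h-1};\ \dots;\ \zeta_0,\beta_0),$$
where $0\le\zeta_h<\lfloor L/R^2\rfloor$ and, for $l<h$, $0\le\zeta_l<Q^2$ and $\beta_l\in\{0,\dots,Q/2-1\}^k$. To each string assign
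$$z=\sum_lQ^{2l}\zeta_l,\qquad b=\sum_lQ^l\beta_l,\qquad\ell(w)=z+8R\langle b,w\rangle-4|b|^2 .$$

At $w=b/R$, this function exceeds that of an earlier string by $z-z'+4|b-b'|^2$. If the strings first differ at some $\zeta_l$, then $z-z'\ge1$. If they first differ at $\beta_l$, then $|z-z'|\le Q^{2l}-1$ and $|b-b'|\ge Q^l/2$. So (1.7) holds. The coefficients are $O(L)$.

In any subsequence, at most $(L/R^2)(R/Q^l)^{k+2}$ consecutive pairs first differ at a given level $l<h$. The coefficient vectors of such a pair differ by $O(RQ^{l+1})$. Since $Q$ is fixed, these pairs contribute
$$\lesssim LR^{k+q}Q^{l(q-k-2)}\le L\max\{R^{k+q},R^{2q-2}\}\le L^q .$$
A pair that differs at level $h$ has distance $O(R^2|\zeta_h-\zeta_h'|)$, so all such pairs contribute $O(L^q)$. Hence $V_q(Y)\lesssim L^q\log L$.

The length is $\gtrsim LR^{k(1-1/\log_2Q)}$. This suffices for large $Q$, because $1+k\min\{\frac12,\frac{q-1}{q+k}\}=\alpha_q(k+2)$.

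Now let $q$ be an integer, and take such an array in $k$ variables, of length $N\le L^q$. Let $R$ be the largest power of $2$ with $NR^{2q}\le L^q$. Order $\{0,\dots,R-1\}^q$ so that each dyadic subcube is an interval. Replace each $\ell_n$ by the list
$$\ell_{n,b}(w,w')=\ell_n(w)+2R\langle b,w'\rangle-|b|^2,\qquad b\in\{0,\dots,R-1\}^q .$$
Then (1.7) holds at the points $(w_n,b/R)$, and the coefficients are $O(L)$.

In a subsequence, the pairs with different $n$ contribute $O(L^q+NR^{2q})$ to the variation. The pairs with the same $n$ whose smallest common dyadic cube has side $2^l$ contribute $O(N(R/2^l)^q(R2^l)^q)=O(L^q)$. So again $V_q(Y)\lesssim L^q\log L$. The new array has $k+q$ variables and length $NR^q\gtrsim(L^qN)^{1/2}$, which is the recursion in (1.6). □

Our last lemma supplies norms that are almost as flat as $q$-convexity permits, on a set of positive measure. Identify $E$ with $\mathbb R^{d-1}\times\mathbb R$ and put $\psi(y)=\|(y,1)\|$. Say that $E$ has *property $(F_q)$* if there is a bounded set $S\subset\mathbb R^{d-1}$ of positive measure such that, for each $\eta\in(0,1)$,
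$$D_\psi(y,y')\le\kappa_\eta|y-y'|^{q-\eta}\qquad(y,y'\in S).$$

**Lemma 1.6.** *Every smooth, strictly convex space of finite dimension $d\ge2$ has $(F_2)$. For each $q>2$ and $d\ge2$, some smooth $q$-convex space of dimension $d$ has $(F_q)$.*

*Proof.* By Lemma 1.2, $\sup_{|y|\le1,\,y\ne y'}D_\psi(y,y')/|y-y'|^2$ is finite for almost every $y'$ in the unit ball. It is therefore bounded on a subset of positive measure. This proves the first statement.

Let $q>2$. For $l\ge d$, let $\mu_l$ be $5l^2$ times Lebesgue measure on
$$\{s\in[-5,5]:\operatorname{dist}(s,2^{-l}\mathbb Z)\le2^{-l}/(10l^2)\}.$$
A full period has mass $2^{-l}$. Put $\mu=c\sum_{l\ge d}2^{-l(q-2)}\mu_l$, with $c>0$ chosen so that the total mass is at most $1/(36d)$. Then $\mu$ has no atoms, and $\mu(I)\gtrsim|I|^{q-1}$ for intervals $I\subset[-5,5]$. The function $\chi(t)=\int|t-s|\,d\mu(s)$ is $C^1$, and
$$|t-t'|^q\lesssim D_\chi(t,t')=2\int_{[t,t']}|t-s|\,d\mu(s)\qquad(t,t'\in[-5,5]). \tag{1.16}$$

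Let $S_0$ consist of the $t'\in[0,2^{-d}]$ with $\operatorname{dist}(t',2^{-l}\mathbb Z)\ge2^{-l}/(5l^2)$ for all $l\ge d$. It has positive measure, because $\sum_l2/(5l^2)<1$. Consider an interval of length $r\le1$ with an endpoint in $S_0$. Its $\mu_l$-mass is at most $r+2^{-l}$, and is zero unless $2^{-l}\le10l^2r$. Summing over $l$, its $\mu$-mass is $O(r^{q-1-\eta})$ for every $\eta>0$. Hence $D_\chi(t,t')\lesssim|t-t'|^{q-\eta}$ on $S_0$.

For $x=(y,h)$, define
$$\Gamma(x)=2|h|+\sum_{i<d}\int|y_i-sh|\,d\mu(s),\qquad\|x\|=\frac32\int_{2/3}^{4/3}\max\{|x|,\lambda\Gamma(x)\}\,d\lambda .$$
This is a norm. It equals $|x|$ where $\Gamma(x)\le\frac34|x|$, and it equals $\Gamma(x)$ where $\Gamma(x)\ge\frac32|x|$. If $\Gamma(x)\ge\frac34|x|$, the bound $\Gamma(x)\le2|h|+|x|/6$ gives $|h|\ge|x|/4$. Near such points $\Gamma(x)=|h|(2+\sum_i\chi(y_i/h))$ is $C^1$. So the norm is smooth.

Let $x,x'$ be unit vectors. Convexity of the maximum gives
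$$1-\langle x,Jx'\rangle\ge aD_{|\cdot|}(x,x')+bD_\Gamma(x,x'),$$
where $a,b\ge0$ and $a+b\ge\frac23$. The second term is absent unless $\Gamma(x')>\frac34|x'|$. We always have $D_{|\cdot|}(x,x')\gtrsim\|x-x'\|^2$. If $b>0$ and $x$ is close to $x'$, then (1.16) gives
$$D_\Gamma(x,x')=|h|\sum_iD_\chi(y_i/h,\,y_i'/h')\gtrsim\|x-x'\|^q .$$
So the $q$-convexity inequality holds for all sufficiently close pairs. This implies strict convexity, and compactness extends the inequality to all pairs.

Finally, $\psi(y)=2+\sum_i\chi(y_i)$ for $|y|\le\frac12$. Hence $(F_q)$ holds with $S=S_0^{d-1}$. □

## 2. Main results

In this section $E$ is smooth and strictly convex, $2\le d=\dim E<\infty$, and $0<\varepsilon\le\frac12$.

**Theorem 2.1.** *There is a constant $\kappa_d$, depending only on $d$, such that*
$$\mathcal N_E(\varepsilon)\le\kappa_d\,\varepsilon^{-d/2}\log^2(1/\varepsilon).$$
*If $E$ is $q$-convex and $(d,q)$ is admissible, then*
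$$\mathcal N_E(\varepsilon)\le\kappa\,\varepsilon^{-\alpha_q(d)}\log^{4d}(1/\varepsilon),$$
*where $\kappa$ depends only on $d$, $q$ and the constant of $q$-convexity.*

*Proof.* Use an Auerbach basis, so that the norms of $E$ and $E^*$ both lie between the $\ell_\infty$ and $\ell_1$ norms. Put $t_n=\phi(x_n,x_1)$ and $e_n=2(Jx_n-Jx_1)$. Since the sets $C_n$ have a common point in the unit ball, $t_n\le4$ and $\|x_n\|\le3$. By (1.1) and (1.2),
$$t_m-t_n=\phi(x_m,x_n)+\langle x_m-x_n,e_n\rangle\qquad(m>n), \tag{2.1}$$
and both terms on the right are nonnegative.

Consider the indices with $\delta_n\ge\varepsilon$. For each of them, separation gives a unit functional $\nu_n$ with $\langle x_n-x_m,\nu_n\rangle\ge\varepsilon$ for all $m>n$. We split these indices into classes and remove two coordinates from $\nu_n$.

*The first coordinate.* The indices with $t_n\ge(\varepsilon/4d)^2$ form $O(\log(1/\varepsilon))$ classes, in each of which $t\le t_n<2t$ and the largest coordinate of $e_n$ in absolute value has a fixed position, say $d$. Since $\langle x_n-x_1,e_n\rangle\ge t_n$, we have $|e_{n,d}|\ge t/(4d)$. Put
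$$\nu_n'=\nu_n-\frac{\nu_{n,d}}{e_{n,d}}e_n,\qquad s_n=\frac{4d\,t_n}{t}.$$
Then $\nu_{n,d}'=0$ and $|\nu_n'|_\infty\le2$, and $s_n$ is nondecreasing in $[0,8d]$. By (2.1), for $m>n$ in the class,
$$\langle x_n-x_m,\nu_n'\rangle+s_m-s_n\ge\varepsilon/2. \tag{2.2}$$

For the remaining indices, write $Jx_1=\|x_1\|e$ with $\|e\|=1$. Then $(\langle x_n,e\rangle-\|x_1\|)^2\le t_n$, so $|\langle x_m-x_n,e\rangle|\le\varepsilon/(2d)$ for any two of them. The same construction, with $e$ in place of $e_n$ and with $s_n=0$, again gives (2.2).

*The second coordinate.* If $|\nu_n'|_\infty\le\varepsilon/(24d)$, then (2.2) gives $s_m-s_n\ge\varepsilon/4$. Each class has only $O(1/\varepsilon)$ such indices. Split the others by the position, sign and dyadic size of the largest coordinate of $\nu_n'$. This gives $O(\log^2(1/\varepsilon))$ classes in all.

Within a class, multiply each $\nu_n'$ by a number in $[\frac12,1]$ so that, after relabelling coordinates, it becomes $(2d\,w_n,\vartheta,0)$, where $w_n\in\mathbb R^{d-2}$, $|w_n|\le1$, and $\vartheta$ is independent of $n$. Since $s_m\ge s_n$, inequality (2.2) still holds with $\varepsilon/4$ on the right. Hence the functions
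$$\ell_n(w)=\frac4\varepsilon\big(\langle x_n,(2d\,w,\vartheta,0)\rangle-s_n\big),$$
in reverse order, form a $(d-2,L)$-array with $L=O(1/\varepsilon)$. Lemma 1.3 proves the first bound.

If $E$ is $q$-convex, (1.5) and (2.1) show that the slopes also satisfy $V_q(y)\lesssim\varepsilon^{-q}$. Put $k=d-2$. For $k\le q$, use the better of Lemma 1.3 and, if $k\ge1$, Lemma 1.4 with $j=k$. This gives the exponent
$$\min\{1+k/2,\ q(k+1)/(q+k)\}=\alpha_q(d).$$
For integer $q<k$, Lemma 1.4 with $j=q$ gives the recursion in (1.6). That lemma is used at most $d-2$ times, so the total power of the logarithm is at most $4d$. □

**Theorem 2.2.** *Let $(d,q)$ be admissible, let $E$ have $(F_q)$, and let $\gamma<\alpha_q(d)$. For all small $\varepsilon$ the following hold, with $C=E$, $x_1=0$ and $\Lambda=\{1,2\}$.*

*(a) There are continuous quasi-$\phi$-nonexpansive mappings $T_1,T_2$, with a common fixed point in the unit ball, such that algorithm (A) with $G_i=0$ has $\delta_n\ge\operatorname{dist}(x_n,K_{n,1})\ge\varepsilon$ for every $n\le\varepsilon^{-\gamma}$.*

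*(b) There are finite convex functions $f_1,f_2$, with a common minimizer in the unit ball, and parameters $r_{n,i}\ge1$, such that algorithm (B) with $G_i(x,y)=f_i(y)-f_i(x)$ has $\|x_n-u_{n,1}\|\ge\varepsilon$ for every $n\le\varepsilon^{-\gamma}$.*

*Proof.* We first construct the iterates. Fix a small $\eta>0$ and take the array of Lemma 1.5 with $k=d-2$. Reverse its order, and put $z_n=L^{-1-\eta}Y_n\in\mathbb R^{d-1}$. Then
$$\langle z_n-z_m,(w_n,1)\rangle\ge L^{-1-\eta}\qquad(m>n). \tag{2.3}$$

The $z_n$ are uniformly bounded. Averaging over translations in a fixed large ball, we find one that moves a fixed positive proportion of them into $S$. Apply it and retain only those points, numbered $z_2,\dots,z_N$. Then $N\gtrsim L^{\alpha_q(d)-\eta}$.

Let $\beta_n$ be the maximum of $\sum_iD_\psi(z_{n_{i+1}},z_{n_i})$ over subsequences ending at $n$. Thus $D_\psi(z_m,z_n)\le\beta_m-\beta_n$ for $m>n$. The $Y_n$ are at least $\frac12$ apart, so $(F_q)$ gives
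$$\beta_N\lesssim L^{-(1+\eta)(q-\eta)}L^q=L^{-\eta(q-1-\eta)}\longrightarrow0 .$$
Put $K=1/\min\psi$ and define
$$\varrho_n=\frac12+K\beta_n+\frac n{4N},\qquad p_n=\varrho_n\frac{(z_n,1)}{\psi(z_n)}\quad(2\le n\le N),\qquad p_1=0 .$$
For large $L$, the norms $\|p_n\|=\varrho_n$ increase strictly and are at most $1$. For $m>n\ge2$,
$$\langle p_m,J\hat p_n\rangle=\varrho_m\Big(1-\frac{D_\psi(z_m,z_n)}{\psi(z_m)}\Big)\ge\varrho_m-K(\beta_m-\beta_n)>\|p_n\|. \tag{2.4}$$

The linear functional $(y,h)\mapsto\langle y-hz_n,(w_n,1)\rangle+hL^{-1-\eta}$ has bounded norm. It is $\gtrsim L^{-1-\eta}$ at $p_n$, and by (2.3) it is nonpositive at all later points. For $n=1$ we use $-J\hat p_2$ instead. Choose $L=c\,\varepsilon^{-1/(1+\eta)}$ with $c$ small. We obtain unit functionals $\nu_n$ with
$$\langle p_n-p_m,\nu_n\rangle\ge3\varepsilon\qquad(m>n). \tag{2.5}$$
If $\eta$ and then $\varepsilon$ are small enough, $N-2\ge\varepsilon^{-\gamma}$.

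For $n\le N-2$, consider the half-spaces
$$K_{n,1}=\{x:\langle p_n-x,\nu_n\rangle\ge\varepsilon\},\qquad K_{n,2}=\{x:\langle x,J\hat p_{n+1}\rangle\ge\|p_{n+1}\|\}.$$
Both exclude $p_n$, contain every later point, and contain $p=p_N$ in their interiors. The point of least norm in $K_{n,2}$ is $p_{n+1}$. Therefore, if the algorithm makes these cuts at $p_n$, induction gives $x_n=p_n$ for $n\le N-1$.

It remains to realize the cuts. Write $K_{n,i}=\{x:\langle p_n-x,\nu_{n,i}\rangle\ge\delta_{n,i}\}$ with $\|\nu_{n,i}\|=1$ and $\delta_{n,i}>0$.

(a) For $s>0$, put $u(s)=J^{-1}(Jp_n-s\nu_{n,i})$. By (1.1), the inequality $\phi(x,u(s))\le\phi(x,p_n)$ is equivalent to
$$\langle p_n-x,\nu_{n,i}\rangle\ge\frac{\phi(p_n,u(s))}{2s}=\frac{\|Jp_n-s\nu_{n,i}\|^2-\|Jp_n\|^2}{2s}+\langle p_n,\nu_{n,i}\rangle .$$
The right side is continuous in $s$. It tends to $0$ as $s\to0$, because $E^*$ is smooth, and to $\infty$ as $s\to\infty$. So some $u_{n,i}=u(s)$ produces exactly $K_{n,i}$. Since $p$ is interior to this half-space, $\phi(p,u_{n,i})<\phi(p,p_n)$.

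For fixed $i$, choose continuous functions $\omega_n:E\to[0,1]$ with $\omega_n(p_n)=1$ and with disjoint supports contained in $\{x:\phi(p,x)>\phi(p,u_{n,i})\}$. Define
$$T_ix=J^{-1}\Big(Jp+\sum_n\omega_n(x)(Ju_{n,i}-Jp)\Big).$$
Then $T_i$ is continuous, $T_ip=p$ and $T_ip_n=u_{n,i}$. Convexity of $\phi(p,J^{-1}\,\cdot\,)$ gives $\phi(p,T_ix)<\phi(p,x)$ for $x\ne p$. Hence $p$ is the only fixed point, and $T_i$ is quasi-$\phi$-nonexpansive.

(b) Put $u_{n,i}=p_n-\delta_{n,i}J^{-1}\nu_{n,i}$. The associated metric cut is $K_{n,i}$, and $\|p_n-u_{n,1}\|=\varepsilon$.

For $m>n$, the point $u_{m,i}$ is interior to $K_{n,i}$. For $i=1$ this follows from (2.5). For $i=2$ it follows from (2.4), since $u_{m,2}=p_m+\delta_{m,2}\hat p_{m+1}$. So there is $b>0$ such that $\langle x-u_{n,i},\nu_{n,i}\rangle<-b$ whenever $x=p$ or $x=u_{m,i}$ with $m>n$. Define
$$f_i(x)=\max\Big\{0,\ \max_{n\le N-2}\lambda^n\big(\langle x-u_{n,i},\nu_{n,i}\rangle+b\big)\Big\}.$$
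Then $f_i(p)=0=\min f_i$. For small $\lambda>0$, the $n$-th term attains the maximum at $u_{n,i}$, so $\lambda^n\nu_{n,i}\in\partial f_i(u_{n,i})$. Also $r_{n,i}=\delta_{n,i}\lambda^{-n}\ge1$ for small $\lambda$. Thus $J(p_n-u_{n,i})\in r_{n,i}\partial f_i(u_{n,i})$, which is the resolvent condition in (B). □

Combining the two theorems with Lemma 1.6 gives the exact exponents.

**Corollary 2.3.** *Among smooth, strictly convex spaces of finite dimension $d\ge2$:*

*(i) Every $E$ satisfies $\alpha_2(d)\le\alpha(E)\le d/2$.*

*(ii) Every $2$-convex space, in particular $\ell_p^d$ with $1<p\le2$, has $\alpha(E)=\alpha_2(d)$.*

*(iii) For admissible $(d,q)$, the maximum of $\alpha(E)$ over $q$-convex spaces is attained and equals $\alpha_q(d)$. In particular, taking $q\ge d$, some $E$ has $\alpha(E)=d/2$.*

For equilibrium problems, (1.4) turns these exponents into stopping times.

**Corollary 2.4.** *Run algorithm (B) for an arbitrary family of equilibrium problems, with $x_1$ and some common solution in the unit ball. Stop when $\sup_i\|x_n-u_{n,i}\|<\varepsilon$. The algorithm stops within $O(\varepsilon^{-d/2}\log^2(1/\varepsilon))$ steps. If $E$ is $q$-convex and $(d,q)$ is admissible, it stops within $O(\varepsilon^{-\alpha_q(d)}\log^{4d}(1/\varepsilon))$ steps. Neither exponent can be lowered in its class of spaces, even for two convex minimization problems with parameters $r_{n,i}\ge1$.*

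In Euclidean space, (1.4) gives $\|x_n-u_{n,i}\|\le2\delta_n+\sqrt{\xi_{n,i}}$ for (A). In the example of Theorem 2.2(a), $\|x_n-T_1x_n\|=2\operatorname{dist}(x_n,K_{n,1})$. This yields our last result.

**Corollary 2.5.** *In Euclidean $\mathbb R^d$, run algorithm (A) for arbitrary families of equilibrium problems and asymptotically quasi-nonexpansive mappings in the intermediate sense, with $x_1$ and some common solution in the unit ball. For all but $O(\varepsilon^{-\alpha_2(d)}\log^{4d}(1/\varepsilon))$ indices $n$,*
$$\|x_n-u_{n,i}\|\le\varepsilon+\sqrt{\xi_{n,i}}\qquad\text{for every }i\in\Lambda .$$
*The exponent cannot be lowered, even for two continuous quasi-nonexpansive mappings used with $\xi_{n,i}=0$.*

**Remark 2.6.** These results concern depths and residuals, and do not estimate the distance from $x_n$ to its limit. In the lower bounds the space is fixed, while the problem data depend on $\varepsilon$.

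For noninteger $q<d-2$, repeated use of Lemma 1.4 with $j=1$ still gives
$$\alpha(E)\le q-(q-1)\Big(\frac q{q+1}\Big)^{d-2}<q$$
for every $q$-convex $E$, but we do not determine the best exponent in that range. Nor do we determine $\alpha(\ell_p^d)$ for $p>2$ and $d\ge3$.
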